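\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\meas}{\operatorname{meas}}

\begin{document}
\title{Convergence rates of Lur'e systems under the Popov criterion with an infinite sector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how slowly a Lur'e system can converge when its nonlinearities are piecewise continuous and sign preserving, and its plant $(A,B,C)$ satisfies the Popov matrix inequality for the infinite sector. With one nonlinearity and $B\neq0$, convergence is exponential for every such nonlinearity if and only if $CB\neq0$. In that case, the exponential bound does not depend on the nonlinearity. In general, solutions decay like $O(t^{-1})$ with one nonlinearity and like $O(t^{-1/2})$ with several, and we give plants showing that neither exponent can be improved. For the same single-input plants with $CB=0$, the worst exponential rate over a large finite sector $[0,\zeta]$ lies between constant multiples of $\zeta^{-1/2}$ and $\zeta^{-1/4}$. In particular, adding a continuous restoring force to a damped linear oscillator can destroy its exponential convergence.
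\end{abstract}

\section{Introduction}

The Popov criterion is a basic tool for the stability analysis of Lur'e systems, that is, linear plants in feedback with static nonlinearities \cite{Popov,Khalil,YLG}. It tolerates an infinite sector, so only the sign of each nonlinearity needs to be known. This makes it suitable for non-Lipschitz phenomena such as dry friction \cite{deBruin}. Mariano, Postoyan and Zaccarian \cite{MPZ} prove that a Popov matrix inequality ensures global asymptotic stability for piecewise continuous nonlinearities. They then ask how fast convergence can be. If $CB$ is Lyapunov diagonally stable and the nonlinearities have nonzero one-sided limits at the origin, they show that the output vanishes in finite time. We ask the opposite question about the same class of systems: \emph{how slow can convergence be?}

The plant is exponentially stable and the nonlinearities are passive in the transformed loop, so one may expect exponential convergence at least. This is classical for finite sectors, and prescribed rates can be certified by frequency conditions \cite{Bliman} or by integral quadratic constraints \cite{BLR,HuSeiler}. The closest result that we know for infinite sectors is due to Gannot \cite{Gannot}, whose exponential Popov criterion covers gradients of quasi-strongly convex potentials. These results require more than a sign condition. On the other side, slowly decaying solutions of damped equations are well known when the linear part is degenerate \cite{Haraux}, which the Popov inequality excludes. We are not aware of an earlier determination of the rate under the sign condition alone.

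In this work, we first prove exponential stability, uniformly in the nonlinearities, when $CB$ is quasi-dominant. For one nonlinearity this means $CB\neq0$. We then show that \emph{every} single-input plant with $B\neq0$ and $CB=0$ that satisfies the Popov inequality has a polynomially slow solution for some continuous nonlinearity. In the single-input case, the condition on $CB$ used in \cite{MPZ} for finite-time stability is therefore exactly the condition for exponential convergence with all nonlinearities. We also find the optimal polynomial exponents. The Lyapunov function of \cite{MPZ} directly gives the decay $O(t^{-1/2})$, and we show that this exponent is optimal for two nonlinearities. For one nonlinearity we improve it to $O(t^{-1})$, which is again optimal. Our single-input construction flattens the potential near the turning points of a solution. Littlewood used this device to produce unbounded motions of forced undamped oscillators \cite{Littlewood,Levi}.

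Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the problem. Upper bounds on solutions are proved in Section~\ref{sec:upper}, and slow solutions are constructed in Section~\ref{sec:slow}. Section~\ref{sec:app} contains two applications, and Section~\ref{sec:concl} lists what remains open.

\section{Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\meas$ for Lebesgue measure, and $s_+:=\max(s,0)$. A function $\psi:\real\to\real$ is \emph{piecewise continuous} if it has finitely many discontinuities in each bounded interval and finite one-sided limits everywhere. Its Krasovskii regularization is $\Psi(s):=\bigcap_{r>0}\overline{\mathrm{co}}\,\psi([s-r,s+r])$. The \emph{comparison matrix} of a square matrix $N$ has diagonal entries $N_{ii}$ and off-diagonal entries $-|N_{ij}|$. We call $N$ \emph{quasi-dominant} if its comparison matrix has an entrywise nonnegative inverse. Unless stated otherwise, $c$ denotes a positive constant that depends only on the plant and may change from line to line.

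\section{Problem statement}\label{sec:prob}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax-Bu,\qquad y=Cx,\qquad u_i\in\Psi_i(y_i),\quad i\in\{1,\dots,p\},
\end{equation}
where $x\in\real^n$, $u,y\in\real^p$, and $\Psi_i$ is the Krasovskii regularization of $\psi_i$. Solutions are locally absolutely continuous and satisfy \eqref{eq:sys} almost everywhere with a measurable $u$. We use the two standing assumptions of \cite{MPZ} with infinite sectors. Our $u$ has the opposite sign to the input used there.

\begin{assumption}\label{as:sign}
Each $\psi_i$ is piecewise continuous and $s\psi_i(s)\ge0$ for all $s\in\real$.
\end{assumption}

\begin{assumption}\label{as:popov}
There exist $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_p)>0$, $P=P^\top>0$ and $\eta>0$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
PA+A^\top P+\eta I&PB-(C+\Gamma CA)^\top\\
B^\top P-(C+\Gamma CA)&-\Gamma CB-(\Gamma CB)^\top
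\end{bmatrix}\le0.
\end{equation}
\end{assumption}

Inequality \eqref{eq:lmi} is equivalent to
\begin{equation}\label{eq:diss}
(Px+C^\top\Gamma u)^\top(Ax-Bu)\le-\tfrac\eta2|x|^2-u^\top Cx,\qquad\forall (x,u)\in\real^n\times\real^p.
\end{equation}
In terms of $S(x):=\frac12x^\top Px$, it says that $\dot S+u^\top(y+\Gamma\dot y)\le-\frac\eta2|x|^2$ for every input $u$.

Along a solution, $\dot y_i=0$ at almost every time at which $y_i$ is a discontinuity point of $\psi_i$. At all other times, $u_i=\psi_i(y_i)$. By the change of variables formula, every locally bounded Borel function $\vartheta$ therefore satisfies
\begin{equation}\label{eq:chain}
\frac{d}{dt}\int_0^{y_i}\vartheta(\psi_i(s))\,ds=\vartheta(u_i)\,\dot y_i\qquad\text{almost everywhere}.
\end{equation}
Let $\Phi_i(s):=\int_0^s\psi_i$. This function is nonnegative and nondecreasing in $|s|$ on each half-line. By \eqref{eq:diss} and \eqref{eq:chain}, the Lur'e--Postnikov function $V(x):=S(x)+\sum_i\gamma_i\Phi_i(y_i)$ satisfies
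\begin{equation}\label{eq:V}
\dot V\le-\tfrac\eta2|x|^2-u^\top y\le-\tfrac\eta2|x|^2.
\end{equation}
Hence the origin is globally asymptotically stable \cite[Thm.~1]{MPZ}. Our goal is to find the rate of convergence.

\begin{remark}\label{rem:easy}
If each $\Phi_i(s)$ is bounded near zero by a multiple of $s^2+s\psi_i(s)$, then \eqref{eq:V} gives exponential convergence. This covers finite sectors, nonzero one-sided limits at the origin, and nondecreasing nonlinearities. In the last case $\Phi_i(y_i)\le y_iu_i$, so the rate can be chosen independently of the nonlinearities.
\end{remark}

We measure the size of the nonlinearities near the origin by the condition
\begin{equation}\label{eq:growth}
|\psi_i(s)|\le\zeta|s|^\theta,\qquad 0<|s|\le1,\quad i\in\{1,\dots,p\},
\end{equation}
where $\zeta>0$ and $\theta\in[0,1]$. For $\theta<1$ we set
\[
\mu:=\frac{1+\theta}{1-\theta}.
\]
Under Assumption~\ref{as:sign}, condition \eqref{eq:growth} always holds for $\theta=0$, that is $\mu=1$, and some $\zeta$.

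\section{Guaranteed convergence rates}\label{sec:upper}

\subsection{Uniform exponential stability}

The function $V$ has no upper bound that is uniform in the nonlinearities. When $CB$ is quasi-dominant, we can truncate it at a level adapted to the solution. Inequality \eqref{eq:lmi} forces $(CB)_{ii}\ge0$, so for $p=1$ quasi-dominance means $CB\neq0$.

\begin{theorem}\label{th:exp}
Suppose that Assumption~\ref{as:popov} holds and that $CB$ is quasi-dominant. Then there exist $K,\lambda>0$ such that, for all nonlinearities satisfying Assumption~\ref{as:sign}, all solutions to \eqref{eq:sys} satisfy $|x(t)|\le Ke^{-\lambda t}|x(0)|$ for $t\ge0$.
\end{theorem}

\begin{proof}
Fix a solution and let $R:=\sup_{t\ge0}|x(t)|$, which is finite by \eqref{eq:V}. Let $\mathcal M$ be the comparison matrix of $CB$, and set $L:=|CA|R\,\mathcal M^{-1}(1,\dots,1)^\top$. Let $\tilde u_i$ and $\tilde\psi_i$ be the projections of $u_i$ and $\psi_i$ onto $[-L_i,L_i]$, and put $w:=u-\tilde u$.

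Define $\vartheta_i(r):=\mathrm{sign}(r)$ if $|r|>L_i$, and $\vartheta_i(r):=0$ otherwise. The function $\Theta_i:=\int_0^{y_i}\vartheta_i(\psi_i(s))\,ds$ satisfies $0\le\Theta_i\le|y_i|$. We claim that
\[
\dot\Theta_i\le-\textstyle\sum_j\mathcal M_{ij}|w_j|\qquad\text{almost everywhere}.
\]
If $|u_i|\le L_i$, then $w_i=0$, the left side vanishes by \eqref{eq:chain}, and the right side is nonnegative. If $|u_i|>L_i$, then \eqref{eq:chain} gives $\dot\Theta_i\le|CA|R-\sum_j\mathcal M_{ij}(L_j+|w_j|)$, which is the claim by the choice of $L$. Integrating and multiplying by $\mathcal M^{-1}$, we obtain $\int_0^\infty|w|\le c|x(0)|$.

Let $\tilde V$ be defined like $V$, with $\tilde\psi_i$ in place of $\psi_i$. Since $\dot x=Ax-B\tilde u-Bw$ and $|\tilde u|\le cR$, relations \eqref{eq:diss} and \eqref{eq:chain} give $\frac{d}{dt}\tilde V\le-\frac\eta2|x|^2+cR|w|$. Moreover, $\tilde V(x(0))\le cR|x(0)|$. Therefore
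\[
S(x(t))+\frac\eta2\int_0^t|x|^2\le cR|x(0)|,\qquad\forall t\ge0.
\]
Taking the supremum over $t$ gives $R\le K_0|x(0)|$, and then $\int_0^\infty|x|^2\le K_0|x(0)|^2$, where $K_0$ depends only on the plant.

We conclude by Datko's argument \cite{Datko}. The two bounds hold from every initial time, so
\[
T|x(t+T)|^2\le K_0^2\int_t^{t+T}|x|^2\le K_0^3|x(t)|^2.
\]
Thus $|x|$ is at least halved over every interval of length $4K_0^3$.
\end{proof}

\subsection{Polynomial bounds}

The next theorem needs no condition on $CB$. Item (i) follows directly from \eqref{eq:V}, while item (ii) does not.

\begin{theorem}\label{th:poly}
Suppose that Assumptions~\ref{as:sign} and~\ref{as:popov} hold, and that \eqref{eq:growth} holds with $\theta\in[0,1)$. Then every solution to \eqref{eq:sys} satisfies, as $t\to\infty$,
\begin{enumerate}[label=(\roman*)]
\item $|x(t)|=O(t^{-\mu/2})$;
\item $|x(t)|=O(t^{-\mu})$ if $p=1$.
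\end{enumerate}
In particular, $|x(t)|=O(t^{-1/2})$ always, and $|x(t)|=O(t^{-1})$ if $p=1$.
\end{theorem}

We prepare the proof with two lemmas and a proposition. In all three, Assumptions~\ref{as:sign} and~\ref{as:popov} hold, $p=1$, $B\neq0$ and $CB=0$. We drop the channel index.

\begin{lemma}\label{lem:nf}
After multiplying $\psi$ by a positive constant and changing coordinates linearly, the state is $(y,\dot y,z)$ with $z\in\real^{n-2}$, and the plant reads
\begin{equation}\label{eq:nf}
\ddot y+d\dot y+\ell(y,z)+u=0,\qquad\dot z=Hz+gy,\qquad\ell(y,z):=h_0y+h^\top z.
\end{equation}
Here $d>0$, $H$ is Hurwitz, and $\kappa:=h_0-h^\top H^{-1}g>0$.
\end{lemma}

\begin{proof}
The last diagonal entry in \eqref{eq:lmi} vanishes. Hence $B^\top P=C+\gamma CA$ and $\gamma CAB=B^\top PB>0$. Replacing $(B,\psi,P,\eta)$ by $(B/b,b\psi,bP,b\eta)$ with $b=CAB$, we may assume that $CAB=1$.

Complete $y=Cx$ and $\dot y=CAx$ by coordinates $z$ that annihilate $B$. Subtracting a multiple of $y$ from $z$ removes $\dot y$ from $\dot z$ and gives \eqref{eq:nf}. We now apply \eqref{eq:diss} three times. At $(x,u)=(B,0)$ it gives $1-\gamma d<0$. Along the motions with $y\equiv0$ and $u=-h^\top z$ it gives $\dot S\le-\frac\eta2|x|^2$, so $H$ is Hurwitz. At the steady state with $y=1$ and $u=-\kappa$ it gives $\kappa>0$.
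\end{proof}

From now on, $\varrho>0$ is such that $|e^{Ht}|\le ce^{-2\varrho t}$ for $t\ge0$.

\begin{lemma}\label{lem:cross}
If $y$ goes from $0$ to $\beta\neq0$ on each of $N$ non-overlapping intervals contained in $[t_0,\infty)$, then $N|\beta|\le c\sqrt{V(x(t_0))}$.
\end{lemma}

\begin{proof}
Shrink the intervals so that $y$ stays between $0$ and $\beta$ on them. The function $W:=V-\gamma\Phi(\beta)$ is nonincreasing in time. It equals $S>0$ at the end of the last interval, so it is positive until then. On each interval $\Phi(y)\le\Phi(\beta)$, and hence $W\le S$. Since $\dot y=CAx$, inequality \eqref{eq:V} gives $\frac{d}{dt}\sqrt W\le-|\dot y|/c$ there. Thus $\sqrt W$ drops by at least $|\beta|/c$ on each interval.
\end{proof}

\begin{proposition}\label{pr:weak}
For every solution and every $\beta>0$,
\[
\meas\{t\ge0:|y(t)|>\beta\}\le c\sqrt{V(x(0))}/\beta.
\]
\end{proposition}

\begin{proof}
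\emph{Step 1: intervals of constant sign.} Let $I$ be an interval on which $y\neq0$ and $|(y,z)|\le m$, where $m\ge\beta$. We show that
\begin{equation}\label{eq:onesign}
\meas\{t\in I:|y(t)|>\beta\}\le c\,(1+\ln(m/\beta)).
\end{equation}
It suffices to treat a bounded interval $I=(t_1,t_2)$. We use the hole-filling technique \cite{Widman}. Let $I_j:=(t_1+j,t_2-j)$, which may be empty, and set
\[
Q_j:=\int_{I_j}|(y,z)|,\qquad D_j:=Q_j-Q_{j+1}.
\]
If $I_{j+1}\neq\emptyset$, take a smooth $\chi\ge0$, supported in $I_j$ and equal to $1$ on $I_{j+1}$, with $|\dot\chi|+|\ddot\chi|\le c$. Integrate both equations in \eqref{eq:nf} against $\chi$, move all derivatives onto $\chi$, and eliminate $\int\chi z$. This yields
\[
\Big|\kappa\int\chi y+\int\chi u\Big|\le cD_j.
\]
Since $y$ has constant sign and $uy\ge0$, we get $\int\chi|y|\le cD_j$. In a suitable norm, $\frac{d}{dt}\|z\|\le-\|z\|/c+c|y|$. Integrating this against $\chi$ gives $\int\chi|z|\le cD_j$.

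Hence $Q_{j+1}\le c(Q_j-Q_{j+1})$ for all $j\ge0$. It follows that $Q_1\le2cm$ and $Q_{j+1}\le\frac{c}{c+1}Q_j$. The measure in \eqref{eq:onesign} is at most $2j+Q_j/\beta$. Choosing the first $j\ge1$ with $Q_j\le\beta$ proves \eqref{eq:onesign}.

\emph{Step 2: counting excursions.} Put $v_0:=\sqrt{V(x(0))}$. An \emph{excursion} is a connected component $J$ of $\{t>0:y(t)\neq0\}$, and its height is $m_J:=\sup_J|y|\le cv_0$. All excursions but at most one start at a zero of $y$. By Lemma~\ref{lem:cross}, the number $N(s)$ of excursions with $m_J>s$ is at most $cv_0/s$. Call $J$ \emph{high} if $m_J>\beta$. Then
\begin{equation}\label{eq:sum}
\sum_{J\text{ high}}\big(1+\ln(m_J/\beta)\big)=N(\beta)+\int_\beta^\infty\frac{N(s)}s\,ds\le\frac{cv_0}\beta.
\end{equation}

\emph{Step 3: the memory of $z$.} Let $\Omega$ be the union of the interval $[0,\varrho^{-1}(\ln(v_0/\beta))_+]$ and the intervals $[\sup J,\sup J+\varrho^{-1}\ln(m_J/\beta)]$ over all bounded high excursions $J$. By \eqref{eq:sum}, $\meas\Omega\le cv_0/\beta$.

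Let $J$ be high. Every interval in the definition of $\Omega$ that meets $J$ starts at or before $\inf J$. Thus $J\setminus\Omega$ is an interval, possibly empty. For $t\in J\setminus\Omega$ we have $v_0\le\beta e^{\varrho t}$, and $|y(t')|\le\beta e^{\varrho(t-t')}$ for all $t'\in(0,\inf J]$. Variation of constants then gives $|z(t)|\le cm_J$. We apply \eqref{eq:onesign} to each $J\setminus\Omega$ and sum by \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Since $x(t)\to0$, we may assume that $|x|\le1$ and $|y|\le1$ at all times. Then $V\le c(1+\zeta)|x|^{1+\theta}$. By \eqref{eq:V}, $\dot V$ is at most a negative multiple of $V^{1+1/\mu}$. Thus $V=O(t^{-\mu})$, which proves (i).

Let $p=1$. If $B=0$ or $CB\neq0$, convergence is exponential, because $A$ is Hurwitz or by Theorem~\ref{th:exp}. Otherwise, let $V_0>0$ be the value of $V$ at some time, and put $\beta:=(V_0/(4\gamma\zeta))^{1/(1+\theta)}$. From that time on, as long as $V\ge V_0/2$, either $|y|>\beta$ or $S\ge V_0/4$. By \eqref{eq:V}, the second alternative holds for a total time of at most $c$. By Proposition~\ref{pr:weak}, $V$ is therefore halved within a time
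\begin{equation}\label{eq:half}
c\Big(1+\zeta^{\frac1{1+\theta}}\,V_0^{-\frac{1-\theta}{2(1+\theta)}}\Big).
\end{equation}
This estimate is also valid for $\theta=1$. For $\theta<1$, summing over successive halvings shows that a small level $V_1$ is reached in time $O(V_1^{-1/(2\mu)})$. Hence $V=O(t^{-2\mu})$, which proves (ii).
\end{proof}

\section{Slowly converging solutions}\label{sec:slow}

\subsection{Main results}

We first introduce the two plants that will show the optimality of the exponents.

\begin{example}\label{ex:3}
Let $n=3$, $p=1$ and
\begin{equation}\label{eq:p3}
\ddot y+2\dot y+10^{-3}y-(y-z)+u=0,\qquad\dot z=y-z.
\end{equation}
With $\xi:=y-z$ and $S:=\frac\gamma2(\dot y^2+10^{-3}y^2+\xi^2)+y\dot y+y^2$, we have
\[
\dot S+u(y+\gamma\dot y)=-\gamma\big(\dot y^2+(\dot y-\xi)^2\big)+\dot y^2-10^{-3}y^2+\xi y.
\]
For large $\gamma$, this form is negative definite and $S$ is positive definite. Hence Assumption~\ref{as:popov} holds.
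\end{example}

\begin{example}\label{ex:5}
Let $n=5$, $p=2$, $y_1=q_1$, $y_2=q_2-q_1$ and
\begin{equation}\label{eq:p5}
\begin{aligned}
\ddot q_1&=-100\dot q_1-100q_1+z-u_1+u_2,\\
\ddot q_2&=-\tfrac1{10}\dot q_2-y_2-u_2,\qquad\dot z=-z-y_2.
\end{aligned}
\end{equation}
The positive definite form
\[
S:=10(\dot q_1^2+\dot q_2^2+100q_1^2+y_2^2)+q_1\dot q_1+50q_1^2+q_2\dot q_2+\tfrac1{20}q_2^2+\tfrac12z^2
\]
satisfies
\begin{align*}
\dot S+u^\top(y+20\dot y)={}&-1999\dot q_1^2-\dot q_2^2-100q_1^2-\tfrac34(z+y_2)^2\\
&-\tfrac14(z-y_2)^2+(z-y_2)(20\dot q_1+q_1).
\end{align*}
The last product is at most $\frac18(z-y_2)^2+1600\dot q_1^2+4q_1^2$. Hence Assumption~\ref{as:popov} holds with $\Gamma=20I$.
\end{example}

\begin{theorem}\label{th:slow}
Suppose that Assumption~\ref{as:popov} holds, $p=1$, $B\neq0$ and $CB=0$. For every $\theta\in(0,1)$, there exist a bounded continuous $\psi$, satisfying Assumption~\ref{as:sign} and \eqref{eq:growth} for some $\zeta$, and a solution to \eqref{eq:sys} such that
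\[
\limsup_{t\to\infty}t^{2\mu}|x(t)|>0.
\]
For plant \eqref{eq:p3}, the same statement holds with $t^{\mu}$ in place of $t^{2\mu}$.
\end{theorem}

Thus the exponent in Theorem~\ref{th:poly}(ii) is optimal for every $\theta\in(0,1)$. Letting $\theta\to0$ shows that it is also optimal for $\theta=0$. Theorems~\ref{th:exp} and~\ref{th:slow} together give the following characterization.

\begin{corollary}\label{cor:iff}
Suppose that Assumption~\ref{as:popov} holds, $p=1$ and $B\neq0$. All solutions converge exponentially, for every $\psi$ satisfying Assumption~\ref{as:sign}, if and only if $CB\neq0$.
\end{corollary}

The phenomenon is also visible in finite sectors. For $p=1$, define
\[
\lambda(\zeta):=\inf\ \liminf_{t\to\infty}\big(-t^{-1}\ln|x(t)|\big).
\]
The infimum is over all $\psi$ that satisfy Assumption~\ref{as:sign} and $|\psi(s)|\le\zeta|s|$ on $\real$, and over all solutions. The usual estimate $V\le c(1+\zeta)|x|^2$ only gives a lower bound of order $\zeta^{-1}$.

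\begin{theorem}\label{th:sector}
Suppose that Assumption~\ref{as:popov} holds, $p=1$, $B\neq0$ and $CB=0$. For all sufficiently large $\zeta$,
\[
c^{-1}\zeta^{-1/2}\le\lambda(\zeta)\le c\,\zeta^{-1/4}.
\]
For plant \eqref{eq:p3}, we also have $\lambda(\zeta)\le c\,\zeta^{-1/2}$.
\end{theorem}

By Remark~\ref{rem:easy}, this loss of rate does not occur for linear or nondecreasing nonlinearities. Our last result shows that the exponent $1/2$ is optimal as soon as there are two nonlinearities.

\begin{theorem}\label{th:two}
Consider plant \eqref{eq:p5}. For every $\alpha>1/2$, there exist continuous $\psi_1,\psi_2$ satisfying Assumption~\ref{as:sign} and a solution such that $\limsup_{t\to\infty}t^\alpha|x(t)|=\infty$.
\end{theorem}

\subsection{Proof of Theorems~\ref{th:slow} and~\ref{th:sector}}

We work with \eqref{eq:nf}. The solution will cross a steep potential well quickly and linger near each turning point, where little energy is dissipated. Each crossing depends on the values of $\psi$ that are designed for all later turning points, while $z$ depends on the past. We resolve this coupling by a fixed point argument.

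Let $\theta\in(0,1]$, $\nu:=(1-\theta)/2$ and $\eps\in(0,1/10]$. The amplitudes are prescribed by
\[
a_0:=1,\qquad\eps_k:=\eps a_k^\nu,\qquad\delta_k:=\eps_ka_k,\qquad a_{k+1}:=a_k-\delta_k,\qquad b_k:=a_k/\eps_k.
\]
The sequences $a_k,\delta_k,b_k$ decrease to zero, and $\delta_{k+1}\ge\delta_k/2$. Moreover,
\begin{equation}\label{eq:seq}
\sum_{j\ge k}a_j\le\frac1\eps\int_0^{a_k}s^{-\nu}ds\le2b_k,\qquad a_k^{-\nu}\le1+k\eps.
\end{equation}
The last inequality follows from $(1-\eps_k)^{-\nu}\le1+\eps_k$.

Fix $c_0\ge1$ with the following property. If $\dot z=Hz+gy$, $z(0)=0$ and $|y(t')|\le2ae^{\varrho(t-t')}$ for all $t'\in[0,t]$, then $|\ell(y(t),z(t))|\le c_0a$ and $|h^\top\dot z(t)|\le c_0a$. We treat two choices of lingering times $\tau_k$ together:
\begin{enumerate}[label=(\alph*)]
\item for any plant \eqref{eq:nf}, $\tau_k:=\sqrt{\eps_k/c_0}$;
\item for plant \eqref{eq:p3}, $\tau_k:=1$.
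\end{enumerate}
In both cases, $\sum_k\tau_k=\infty$ by \eqref{eq:seq}.

\begin{proposition}\label{pr:fix}
In cases (a) and (b), for all sufficiently small $\eps$, there is a bounded continuous $\psi$ with $0\le s\psi(s)\le c\eps^{-2}|s|^{1+\theta}$ on $\real$ for which the following holds. There exist a solution and times $0=T_0<T_1<\cdots$ such that $y(T_k)=0$, $T_{k+1}-T_k\ge\tau_k$, and $y$ takes the value $(-1)^ka_k$ on $[T_k,T_{k+1}]$.
\end{proposition}

\begin{proof}
Put $\alpha_k:=2\delta_k/\tau_k^2$. This equals $2c_0a_k$ in case (a) and $2\delta_k\le2c_0a_k$ in case (b). Choose, in this order, constants $c_1>0$, $c_2$, $c_3$ and $M\ge8$ with
\[
c_1^2\ge8(dc_1+1),\quad c_2:=dc_1+1,\quad c_3:=24(c_2+1),\quad dM/2\ge4c_0+1+c_3.
\]
They depend only on the plant. Throughout the proof, $\eps$ is small in terms of the plant and these constants.

\emph{Step 1: trial motions.} Let $\mathcal C$ be the set of sequences $v=(v_k^+,v_k^-)_{k\ge0}$ of continuous functions $v_k^\pm:[0,a_k]\to\real$ such that, on $[0,a_{k+1}]$,
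\begin{equation}\label{eq:C1}
M\sqrt{a_k(a_{k+1}-s)}\le v_k^\pm(s)\le c_1b_k,
\end{equation}
and, on the \emph{slow zone} $[a_{k+1},a_k]$,
\begin{equation}\label{eq:C2}
v_k^+(s)=\sqrt{2\alpha_k(a_k-s)},\qquad\sqrt{\alpha_k(a_k-s)}\le v_k^-(s)\le\sqrt{8c_0a_k(a_k-s)}.
\end{equation}
For small $\eps$, this is a nonempty closed convex subset of the Fr\'echet space $\prod_kC([0,a_k])^2$.

Each $v\in\mathcal C$ defines a motion $y$. During its $k$th excursion $[T_k,T_{k+1}]$, the variable $s=(-1)^ky$ goes from $0$ to $a_k$ with speed $v_k^+(s)$, and returns to $0$ with speed $v_k^-(s)$. Let $t_k^+(s)\le t_k^-(s)$ be the two passage times at $s$. By \eqref{eq:C2}, the slow zone is crossed outward in time $\tau_k$ and inward in time at most $\sqrt2\tau_k$. By \eqref{eq:C1}, the rest of the excursion takes at most $4/M\le1/2$. Let $z$ solve $\dot z=Hz+gy$ with $z(0)=0$.

Put $\eps':=2\sqrt{c_0\eps}$. We have $\ln(a_j/a_{j+1})\le2\eps_j\le\eps'\tau_j$ and $\tau_j\le1$. Hence, for $t$ in the $k$th excursion,
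\begin{equation}\label{eq:past}
|y(t')|\le a_ke^{\eps'(1+t-t')},\qquad0\le t'\le t.
\end{equation}
Set $f:=d\dot y+\ell(y,z)$. By the choice of $c_0$, on that excursion
\begin{equation}\label{eq:f}
|\ell|\le c_0a_k,\qquad|h^\top\dot z|\le c_0a_k,\qquad|f|\le c_2b_k.
\end{equation}
Write $f_k^\pm(s):=\pm dv_k^\pm(s)+(-1)^k\ell$, with $\ell$ evaluated at time $t_k^\pm(s)$. This is the value of $(-1)^kf$ on the corresponding passage.

In case (b) we need one more estimate. Each excursion then lasts between $1$ and $3$. Extend $y$ by zero to negative times. If $t$ is in the $k$th excursion, then $(-1)^ky\le0$ on some unit interval contained in $[t-6,t]$. By \eqref{eq:past},
\[
(-1)^kz(t)\le a_k\big(e^{\eps'}/(1-\eps')-e^{-6}\big).
\]
Since $e^{-6}>1/500$, while the $k$th excursion is in its slow zone we have
\begin{equation}\label{eq:out}
(-1)^k\dot z=(-1)^k(y-z)\ge a_k/500,\qquad-(-1)^k\ell\ge a_k/1000.
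\end{equation}

\emph{Step 2: the nonlinearity associated with $v$.} Define
\[
E(t):=\int_t^\infty f\dot y,\qquad E_k:=E(t_k^+(a_k)).
\]
By \eqref{eq:seq} and \eqref{eq:f}, $|E|\le4c_2b_k^2$ on the $k$th excursion. The path between the $k$th and $(k+2)$th turning points has length at most $4a_k$. Also, $\int_0^{a_{k+1}}v_k^-\ge Ma_k^2/2$ by \eqref{eq:C1}. Therefore
\begin{equation}\label{eq:E}
(c_3+1)a_k^2\le(dM/2-4c_0)a_k^2\le E_k-E_{k+2}\le4c_2a_kb_k.
\end{equation}

We define $\psi$ through $F_k(s):=(-1)^k\psi((-1)^ks)$ for $s>0$. The function $F_k$ depends only on the parity of $k$, so it suffices to prescribe it on $[a_{k+2},a_k]$ for each $k$. On the slow zone $[a_{k+1},a_k]$, set
\[
F_k:=\alpha_k-f_k^+.
\]
There $v_k^\pm\le\sqrt{8c_0\eps}\,a_k$. Hence $0<F_k\le3c_0a_k$, by \eqref{eq:f} in case (a), and by \eqref{eq:f} and \eqref{eq:out} in case (b).

On the \emph{ramp} $[a_{k+2},a_{k+1}]$, let $F_k$ be the affine interpolation of its two endpoint values, which are already defined, plus $\Lambda_k\chi_k$. Here $\chi_k$ is a fixed continuous function with values in $[0,1]$. It vanishes at the ends of the ramp and equals $1$ at distance at least $e_k$ from both ends. The sequence $e_k>0$ is nonincreasing and satisfies
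\[
e_k\le\delta_{k+1}/4,\qquad c_3b_ke_k\le\alpha_k\delta_k/2.
\]
The number $\Lambda_k$ is determined by $\int_{a_{k+2}}^{a_k}F_k=E_k-E_{k+2}$. The part of $F_k$ other than $\Lambda_k\chi_k$ contributes between $0$ and $6c_0a_k\delta_k\le a_k^2$ to this integral. Since $\delta_k/4\le\int\chi_k\le\delta_k$, estimate \eqref{eq:E} gives
\begin{equation}\label{eq:Lam}
c_3b_k\le\Lambda_k\le16c_2a_k/\eps_k^2=16c_2\eps^{-2}a_k^\theta.
\end{equation}

Set $\psi(0):=0$ and extend $\psi$ continuously by constants outside $[-a_1,a_0]$. Then $\psi$ is bounded and continuous, and $0\le s\psi(s)\le c\eps^{-2}|s|^{1+\theta}$. Telescoping gives $\Phi((-1)^ka_k)=E_k$.

\emph{Step 3: new speeds.} Define
\begin{equation}\label{eq:K}
K_k^\pm(s):=\int_s^{a_k}(F_k+f_k^\pm)=E(t_k^\pm(s))-\Phi((-1)^ks).
\end{equation}
We show that $\mathcal Tv:=\big(\sqrt{2K_k^+},\sqrt{2K_k^-}\big)_{k\ge0}$ is well defined and belongs to $\mathcal C$.

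On the slow zone, $F_k+f_k^+=\alpha_k$ and
\[
F_k+f_k^-=\alpha_k-d(v_k^++v_k^-)+(-1)^k\int_{t_k^+(s)}^{t_k^-(s)}h^\top\dot z.
\]
The last term is a difference of two values of $(-1)^k\ell$, so $F_k+f_k^-\le4c_0a_k$. In case (a), the last two terms are $O(\sqrt\eps\,a_k)$, and thus $F_k+f_k^-\ge\alpha_k/2$. In case (b), we have $h=1$ and $t_k^-(s)-t_k^+(s)\ge\sqrt{(a_k-s)/\delta_k}$. By \eqref{eq:out}, the last term is then at least
\[
\frac{\sqrt{a_k(a_k-s)}}{500\sqrt{\eps_k}}.
\]
By \eqref{eq:C2}, this is at least $d(v_k^++v_k^-)$ for small $\eps$, and thus $F_k+f_k^-\ge\alpha_k$. So $\mathcal Tv$ satisfies \eqref{eq:C2} in both cases, and $K_k^\pm(a_{k+1})\ge\alpha_k\delta_k/2$.

Now let $s\in[0,a_{k+1}]$ and $s':=(s+a_{k+1})/2\ge a_k/3$. Split $[s',a_{k+1}]$ into blocks $[a_{j+3},a_{j+1}]$ with $j=k,k+2,\dots$, and at most one incomplete block $[s',a_{j+1}]$. A complete block consists of a ramp and, below it, a shorter slow zone. Hence $\chi_j=1$ on at least a quarter of it. For the incomplete block the same holds up to a length $e_j\le e_k$.

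All these indices satisfy $a_j\ge a_k/3$, so $\Lambda_j\ge c_3b_k/3$ by \eqref{eq:Lam}. It follows that
\[
\int_s^{a_{k+1}}F_k\ge\frac{c_3b_k}3\Big(\frac{a_{k+1}-s}8-e_k\Big)\ge(c_2+1)b_k(a_{k+1}-s)-\frac{\alpha_k\delta_k}2.
\]
Together with \eqref{eq:f}, this gives $K_k^\pm(s)\ge b_k(a_{k+1}-s)$. The lower bound in \eqref{eq:C1} follows when $M^2\eps\le2$. The upper bound follows from $2K_k^\pm\le2E\le8c_2b_k^2\le c_1^2b_k^2$.

\emph{Step 4: the fixed point.} Consider a convergent sequence in $\mathcal C$. The lower bounds in \eqref{eq:C1} and \eqref{eq:C2} have integrable reciprocals. By dominated convergence, the passage times $t_k^\pm$ converge uniformly for each $k$. The motions $y$ are uniformly Lipschitz, so $y$ and $z$ converge locally uniformly in time. Thus each $f_k^\pm$ converges uniformly, each $\Lambda_k$ converges, and $\psi$ converges pointwise and boundedly. By \eqref{eq:K}, $\mathcal T$ is continuous.

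For each $k$, the functions $K_k^\pm$ have a Lipschitz constant independent of $v$. Hence $\mathcal T(\mathcal C)$ is relatively compact. The Schauder--Tychonoff theorem states that a continuous self-map of a nonempty closed convex subset of a Fr\'echet space has a fixed point if its range is relatively compact. Let $v=\mathcal Tv$.

For this $v$, identity \eqref{eq:K} reads $\frac12\dot y^2=E-\Phi(y)$. The right side is continuous in time and vanishes only at the turning points, so $y$ is $C^1$. Differentiating between turning points gives $\ddot y=-f-\psi(y)$. This extends to all times by continuity. Hence $(y,\dot y,z)$ is a solution with the required properties.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:slow} and~\ref{th:sector}]
Take the solution in Proposition~\ref{pr:fix}. For $k\le j<k+1/(2\eps_k)$, we have $a_j\ge a_k-(j-k)\delta_k\ge a_k/2$. After time $T_k$, the output therefore goes from $0$ to $(-1)^ka_k/2$ at least $1/(4\eps_k)$ times. Since $V=S$ at time $T_k$, Lemma~\ref{lem:cross} gives the first of the two estimates
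\begin{equation}\label{eq:peak}
|x(T_k)|\ge b_k/c,\qquad T_k\ge k\tau_k.
\end{equation}
The second holds because $\tau_k$ is nonincreasing.

Let $\theta<1$, so that $(1-\nu)/\nu=\mu$. By \eqref{eq:seq}, $b_k\ge\eps^{-1}(1+k\eps)^{-\mu}$. In case (a), \eqref{eq:seq} also shows that $T_k$ is at least a positive multiple of $\sqrt k$. In case (b), $T_k\ge k$. Theorem~\ref{th:slow} now follows from \eqref{eq:peak}.

Let $\theta=1$ and choose $\eps$ with $c\eps^{-2}=\zeta$, where $c$ is the constant in Proposition~\ref{pr:fix}. Then $b_k=(1-\eps)^k/\eps$, and \eqref{eq:peak} gives $\lambda(\zeta)\le2\eps/\tau_0$. This is of order $\zeta^{-1/4}$ in case (a) and of order $\zeta^{-1/2}$ in case (b). The lower bound in Theorem~\ref{th:sector} follows from \eqref{eq:half} with $\theta=1$.
\end{proof}

\begin{remark}
The solution in Proposition~\ref{pr:fix} is the only one from its initial state. Where $\dot y\neq0$, we may take $y$ as the independent variable, and the resulting equations are locally Lipschitz in $(\dot y,z)$. At a turning point, $|\ddot y|=\alpha_k>0$. Parametrize two continuations by the distance $s\in(0,s_0]$ from that point. Their speeds $v_1,v_2$ are both of order $\sqrt s$. With $D:=\sup|v_1^2-v_2^2|/s<\infty$, Gronwall's lemma gives $|v_1-v_2|+|z_1-z_2|=O(D\sqrt s)$. The equation for the kinetic energy then gives $D=O(D\sqrt{s_0})$, so $D=0$ for small $s_0$.
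\end{remark}

\subsection{Proof of Theorem~\ref{th:two}}

The mechanism resembles a weight-driven clock. The output $y_2$ bounces against a stiff wall. The output $y_1$ descends by a tiny step at each bounce and supplies the energy that keeps $y_2$ bouncing. Because $y_1$ is strictly monotone, any continuous positive input $u_1$ can be realized by a static nonlinearity.

\begin{proof}[Proof of Theorem~\ref{th:two}]
Choose $\theta\in(0,1)$ so small that $m:=2/(1+\theta)\in(1,2)$ and $\sigma:=1/(m-1)$ satisfy $\sigma/m<\alpha$. Let $\psi_2(s):=s_+^\theta$. In this proof, constants may also depend on $\theta$.

With $w:=-\dot q_1$ and $v:=\dot q_2$, plant \eqref{eq:p5} becomes $\dot y_1=-w$ together with
\begin{align}
\dot y_2&=v+w,\qquad\dot v=-\tfrac1{10}v-y_2-\psi_2(y_2),\qquad\dot z=-z-y_2,\label{eq:ball}\\
u_1&=\dot w+100w+\psi_2(y_2)+z-100y_1.\label{eq:u1}
\end{align}
We treat $w$ as a control in \eqref{eq:ball}, and then recover $\psi_1$ from \eqref{eq:u1}.

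\emph{Step 1: target speeds.} For a large integer $k_0$, let
\[
\rho_k:=\max\Big\{(k+k_0)^{-\sigma},\ \max_{i\ge0}\,2^{-i\sigma/m}\,1.1^{-|k-2^i|}\Big\}\le1.
\]
Then $0.9\le\rho_{k+1}/\rho_k\le1.1$, and $\rho_k\ge k^{-\sigma/m}$ whenever $k$ is a power of two. We have $\sigma m=\sigma+1$. Separating the indices with $2^i\ge k/2$ from the others, we obtain
\begin{equation}\label{eq:rho}
\sum_{j\ge k}\rho_j^m\le c(k+1)^{-\sigma}+c\sum_{2^i\ge k/2}2^{-i\sigma}+c\,1.1^{-k/2}\le c\rho_k.
\end{equation}
Put $r_k:=\eps\rho_k$ and $w_0(t):=r_0^2e^{-t}$. Then $w_0(t)\le r_k^2$ for $t\ge k$. Below, $o(1)$ refers to $\eps\to0$ and is uniform in $k$.

\emph{Step 2: one bounce.} Fix a $C^1$ function $\omega\ge0$ with compact support in $(-1,1)$, $|\omega'|\le1/2$ and $\int\omega=3/8$. Suppose that $(y_2,v)=(0,r_k)$ at a time $T_k\ge k$. For a parameter $\beta\in[0,1]$, apply
\[
w=w_0+\beta r_k\,\omega(v/r_k)
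\]
until $y_2$ returns to zero. We call this phase the \emph{contact}. Then apply $w=w_0$ until the next zero $T_{k+1}$ of $y_2$. We call this phase the \emph{flight}.

During the contact, set $y_2=r_k^mY$, $v=r_kU$ and $t=T_k+r_k^{m-1}\tau$. Since $m(1+\theta)=2$, the equations converge as $\eps\to0$ to
\[
Y'=U+\beta\omega(U),\qquad U'=-Y_+^\theta,\qquad(Y,U)(0)=(0,1).
\]
The limit system conserves $Y_+^{1+\theta}/(1+\theta)+G(U)$, where $G'(U)=U+\beta\omega(U)$ is strictly increasing. Its solution therefore returns to $Y=0$ in finite time and transversally, at $U=-\sqrt{1+3\beta/4}$.

Both the actual and the limit equations have unique solutions along these arcs. Indeed, they are locally Lipschitz where $Y\neq0$, and near a transversal crossing we can use $Y$ as the independent variable. The solutions thus depend continuously on $\beta$, and converge uniformly in $\beta$ as $\eps\to0$.

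The flight is governed by a linear oscillator with forcing $w_0=o(r_k)$. It lasts $20\pi/\sqrt{399}+o(1)$, and it ends transversally with
\[
v(T_{k+1})/r_k=e^{-\pi/\sqrt{399}}\sqrt{1+3\beta/4}+o(1).
\]
The main term is below $0.86$ for $\beta=0$ and above $1.12$ for $\beta=1$. For small $\eps$, some $\beta$ therefore gives $v(T_{k+1})=r_{k+1}$.

Starting from $T_0=0$, induction defines $y_2$, $v$ and $w>0$ on $[0,\infty)$, with $3\le T_{k+1}-T_k\le4$. The feedback term vanishes near both ends of each contact, so $w$ is $C^1$.

\emph{Step 3: the first nonlinearity.} Let $z(0):=r_0$ and $y_1(t):=\int_t^\infty w$. The $k$th bounce contributes at most $cr_k^m$ to this integral. By \eqref{eq:rho},
\[
0<y_1\le c\eps^{m-1}r_k\qquad\text{on }[T_k,T_{k+1}].
\]

Next, apply variation of constants to $z$ on $[T_k,T_{k+1}]$. The contact contributes $o(r_k)$. The flight contributes a nonnegative amount, which at time $T_{k+1}$ is at least $2c_4r_k$ for a constant $c_4\in(0,1]$. By induction, $z(T_k)\ge c_4r_k$. Hence $z\ge(e^{-4}c_4-o(1))r_k$ on $[T_k,T_{k+1}]$. For small $\eps$, we thus have $z>100y_1$ at all times.

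At the contact times where $\omega'(U)\neq0$, the variable $Y$ is bounded away from zero. Since $m\theta<1$, we have $r_k=o(\psi_2(y_2))$ there, so $|\dot v|\le2\psi_2(y_2)$. As $|\omega'|\le1/2$, it follows that $\dot w+\psi_2(y_2)\ge\dot w_0\ge-w$ at all times. Consequently, \eqref{eq:u1} defines a continuous $u_1>0$. On the $k$th bounce, $|\dot w|+\psi_2(y_2)\le cr_k^{m\theta}$. Since $r_k\to0$, every term in \eqref{eq:u1} tends to zero.

Define $\psi_1(y_1(t)):=u_1(t)$. Let $\psi_1$ vanish on $(-\infty,0]$ and be constant on $[y_1(0),\infty)$. Since $y_1$ decreases strictly to zero, $\psi_1$ is well defined and continuous, and it satisfies Assumption~\ref{as:sign}. We have obtained a solution with $|x(T_k)|\ge r_k\ge\eps T_k^{-\sigma/m}$ whenever $k$ is a power of two. Since $\sigma/m<\alpha$, the theorem follows.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{A damped oscillator with a nonlinear spring}

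Consider
\begin{equation}\label{eq:osc}
\ddot y+\dot y+y+\psi(y)=0.
\end{equation}
The form $S=\dot y^2+y\dot y+\frac32y^2$ gives $\dot S+u(y+2\dot y)=-y^2-\dot y^2$. Thus Assumption~\ref{as:popov} holds, and $CB=0$. By Theorem~\ref{th:slow}, for every $\alpha>2$ there is a bounded continuous restoring force $\psi$ for which some solution $(y,\dot y)$ is not $O(t^{-\alpha})$.

Equation \eqref{eq:osc} is also the heavy-ball equation for the $C^1$ objective $J(s)=s^2/2+\Phi(s)$, which satisfies $sJ'(s)\ge s^2$. The gradient flow of $J$ converges at least as fast as $e^{-t}$. Adding inertia can therefore turn exponential convergence into polynomial convergence, even in one dimension.

\subsection{A mechanical system affected by friction}

In the rotor model of \cite{deBruin}, as treated in \cite{MPZ}, a single friction torque acts on the disc whose velocity is the output. Then $CB$ is the inverse of a moment of inertia and is positive. Theorem~\ref{th:exp} applies for any feedback gain that ensures Assumption~\ref{as:popov}. It gives one global exponential bound on the full state for all friction laws whose loop nonlinearity satisfies Assumption~\ref{as:sign}. Neither monotonicity nor a bound on the size of the friction torque is needed.

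\section{Conclusion}\label{sec:concl}

The Popov inequality for the infinite sector does not guarantee exponential convergence. Over all plants that satisfy it and all piecewise continuous sign-preserving nonlinearities, the optimal decay exponent is $1$ for one nonlinearity and $1/2$ for two. For one nonlinearity and $B\neq0$, exponential convergence for the whole class is equivalent to $CB\neq0$.

Two questions remain open. For several nonlinearities, we do not know whether quasi-dominance in Theorem~\ref{th:exp} can be relaxed to the Lyapunov diagonal stability used in \cite{MPZ}. For a general single-input plant with $CB=0$, Theorem~\ref{th:sector} does not identify the exact order of $\lambda(\zeta)$ between $\zeta^{-1/2}$ and $\zeta^{-1/4}$.

\end{document}
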